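\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Stackelberg v/s Stackelberg Games without a Potential:\\
Stationary Points at which Leaders Must Disagree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each leader in a Stackelberg v/s Stackelberg game optimizes against its own
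conjecture of the followers' equilibrium. Kulkarni and Shanbhag showed that a
quasi-potential yields a Nash B-stationary point, at which moreover all
conjectures agree. We ask how much of this is due to the potential. We assume
no potential, no convexity of the leaders' objectives and no uniqueness of the
follower equilibrium. If every leader chooses a scalar, we show that a smooth
game has a Nash B-stationary point whenever each leader's equilibrium
constraints have independent gradients. A version of the theorem covers
followers described by a nonmonotone variational inequality. The conjectures,
however, may be forced to differ. The theorem is sharp: once one of several
leaders has two decision variables, an open set of games has no stationary
point, even in the sense of Fritz John. Both failures require an instability
of the followers on the boundary of the leaders' strategy set. Without one,
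almost every smooth game on polytopes, in any dimension, has an odd number of
regular Nash B-stationary points with a common conjecture.
\end{abstract}

\section{Introduction}

Many markets clear in two stages. A few large participants commit first, and
the others then settle into an equilibrium. If there are several such
equilibria, each first mover must guess which will occur, and the usual model
allows these guesses to differ. This is often regarded as a weakness of the
model. We show that it gives the model an existence theorem that would
otherwise be false.

We use the formulation of Kulkarni and Shanbhag \cite{KS}. Leader
$i\in\{1,\dots,N\}$ chooses an action $x_i$ and a conjecture $y_i$ by solving
\[
\boxed{\ \mathrm{L}_i(x^{-i})\qquad \min_{x_i,y_i}\ \varphi_i(x,y_i)
\quad\text{s.t.}\quad x_i\in X_i,\ \ y_i\in\Sc(x).\ }
\]
Here $X_i\subset\R^{m_i}$ is compact and convex with nonempty interior,
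$X=\prod_iX_i\subset\R^m$, and $\varphi_i:\R^{m+n}\to\R$ is $C^1$. The set of
follower equilibria is
\[
\Sc(x)=\{w\in Y:\ \Phi(x,w)=0\},
\]
where $Y\subset\R^n$ is bounded and open and $\Phi:\R^{m+n}\to\R^n$ is locally
Lipschitz. Writing $\deg$ for the Brouwer degree at the value $0$, we assume
throughout:
\begin{itemize}
\item[(A)] $\Phi\neq0$ on $X\times\partial Y$, and $\deg(\Phi(x,\cdot),Y)=1$
for all $x\in X$.
\end{itemize}
This is automatic in the standard setting. Suppose the followers solve a
variational inequality $\mathrm{VI}(G(x,\cdot),K)$, with $K$ compact and convex
and $G$ locally Lipschitz. Then (A) holds for the natural map
$\Phi=w-\Pi_K(w-G(x,w))$ and any open ball $Y\supset K$, where $\Pi$ denotes
projection \cite{FP}. No monotonicity is needed. By (A), the graph
$\Gc=\{(x,w):x\in X,\ w\in\Sc(x)\}$ is compact.

We call the game \emph{smooth} if $\Phi$ is $C^1$. Elements of Clarke's
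generalized Jacobian $\partial\Phi(x,w)$ are written
$[B\ J]=[B_1\cdots B_N\ J]$, where $B_i$ corresponds to $x_i$ and $J$ to $w$.
The map $\partial\Phi$ is upper semicontinuous with compact convex values
\cite[\S2.6]{Clarke}.

\begin{definition}[Stationarity]
Let $(x,w)\in\Gc$. Leader $i$ is \emph{B-stationary} at $(x,w)$ if
$\nabla_{(x_i,w)}\varphi_i(x,w)^\top d\ge0$ for every $d$ in the Bouligand
tangent cone to the feasible set of $\mathrm L_i(x^{-i})$ at $(x_i,w)$. It is
\emph{Fritz John (FJ) stationary} if there are $[B\ J]\in\partial\Phi(x,w)$ and
$(\mu,\lambda)\ne0$, $\mu\ge0$, such that
\begin{equation}\label{eq:fj}
0\in\mu\nabla_{x_i}\varphi_i+B_i^\top\lambda+N_{X_i}(x_i),\qquad
0=\mu\nabla_w\varphi_i+J^\top\lambda ,
\end{equation}
where $N_{X_i}$ is the normal cone. It is \emph{KKT stationary} if one can
take $\mu=1$. A profile $(x,y_1,\dots,y_N)$ is a \emph{Nash B-stationary
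point} (a \emph{Nash FJ point}) if each leader $i$ is B-stationary (FJ
stationary) at $(x,y_i)$. It is \emph{consistent} if $y_1=\dots=y_N$.
\end{definition}

A local minimizer of $\mathrm L_i$ is B-stationary, and it is FJ stationary by
\cite[Thm.~6.1.1]{Clarke}. In a smooth game, KKT stationarity implies
B-stationarity, which implies FJ stationarity. We will sometimes use the
following constraint qualification, which allows $J$ to be singular.
\begin{itemize}
\item[(R)] $\rank[B_i\ J]=n$ for all $i$, all $(x,w)\in\Gc$ and all
$[B\ J]\in\partial\Phi(x,w)$.
\end{itemize}

Global equilibria can fail to exist in very simple games \cite{PF}, and
numerical methods usually seek stationary points instead. General existence
results for these points are of two kinds. The first requires a single-valued
Lipschitz follower response, as in Outrata's work on Clarke stationarity under
strong regularity \cite{Outrata}; see also \cite{Cervinka}, and \cite{BZ} for
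an earlier result of this type on oligopolies. The second allows multiple
follower equilibria but requires a potential. If
$\varphi_i=\phi_i(x)+h(x,y_i)$ and the $\phi_i$ have a potential $\pi$, then
minimizing the \emph{quasi-potential} $\pi+h$ over $\Gc$ gives a consistent
equilibrium, and hence a consistent Nash B-stationary point \cite{KS}. Other
work treats particular markets \cite{HR} or modifies the game, by sharing
constraints \cite{KSshared}, by imposing consistency as a constraint
\cite{KScons}, or by penalizing the followers' equilibrium condition
\cite{HOF}. We know of no general existence theorem for the unmodified
nonconvex game that dispenses with both uniqueness and a potential. Our
contributions are the following.

\noindent\textbf{(1) Existence for scalar leaders:} If all $m_i=1$, there is
always a profile at which every leader is either at a critical point or at a
strict local minimizer of its problem (Theorem~\ref{thm:main}). In a smooth
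game satisfying (R), this is a Nash B-stationary point. For up to three
leaders, (R) can be dropped for almost every game.

\noindent\textbf{(2) Consistent stationary points:} If the follower equilibria
over $\partial X$ are stable, then a consistent Nash FJ point exists, for
leaders of any dimensions. Generically, the regular consistent Nash
B-stationary points are odd in number (Theorem~\ref{thm:odd}).

\noindent\textbf{(3) Sharpness:} In (1), no prescribed pair of leaders can be
required to agree. Existence fails, robustly, for every list of dimensions
with $N\ge2$ and some $m_i\ge2$ (Theorem~\ref{thm:sharp}).

Section~\ref{sec:back} gives a motivating model and describes the difficulty
caused by multiple follower equilibria. Section~\ref{sec:main} contains the
results and their proofs, and Section~\ref{sec:conc} concludes.

\section{Multiple follower equilibria: an example and background}
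\label{sec:back}

\subsection{An example: hierarchical Cournot competition}\label{sec:cournot}

In Sherali's model \cite{Sherali}, leaders choose quantities $x_i$, after which
followers choose quantities $w_f$ in a Cournot game. Let the followers' strategy
set $K$ be a compact box. Let the inverse demand $p$ and the follower costs
$c_f$ be $C^2$, with $p'<0$ and $c_f''\ge0$, and let each follower's profit be
concave in its own output. These conditions do not make the Cournot equilibrium
unique. With $T=\sum_ix_i+\sum_fw_f$, the followers solve the variational
inequality given by $G_f=c_f'(w_f)-p(T)-w_fp'(T)$. Hence
\[
\partial_{x_i}G=q,\qquad D_wG=\Gamma+q\mathbf 1^\top,\qquad\text{where}\quad
q_f=-p'-w_fp'',\quad \Gamma=\diag(c_f''-p').
\]
For the natural map of a box, every generalized Jacobian has the form
\begin{equation}\label{eq:box}
B=\Theta\,D_xG,\qquad J=I-\Theta+\Theta\,D_wG,
\end{equation}
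with $\Theta$ diagonal and $0\le\Theta_{ff}\le1$. Here this gives
$J-B_i\mathbf 1^\top=I-\Theta+\Theta\Gamma$, a positive diagonal matrix. So
(R) always holds in this model, and the leaders are scalar.

Note also that under \eqref{eq:box} the multipliers $\Theta\lambda$ of $G$ and
$(I-\Theta)\lambda$ of $w$ have componentwise nonnegative products. Thus KKT
stationarity implies the usual C-stationarity for complementarity constraints.

\subsection{A comment on fixed point arguments}

Consider a smooth game. Near a point of $\Gc$ at which $J$ is invertible, the
follower equilibrium is a function of $x$, and leader $i$ has the marginal cost
\begin{equation}\label{eq:marg}
r_i=\nabla_{x_i}\varphi_i-B_i^\top J^{-\top}\nabla_w\varphi_i .
\end{equation}
At such a point, B-stationarity and KKT stationarity both say that
$-r_i\in N_{X_i}(x_i)$. If $\Sc$ is single-valued and $J$ is always invertible,
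Brouwer's theorem applied to $x\mapsto\Pi_X(x-r(x))$ settles existence.

With multiple follower equilibria, $r$ is multivalued and need not have a
continuous selection. It is typically unbounded where two equilibria merge.
Taking convex hulls creates zeros that belong to no follower equilibrium, and
Example~\ref{ex:none} shows that there is no general repair. For a scalar
leader, however, we can let the follower equilibria \emph{vote} on the sign of
$r_i$. Two equilibria about to merge typically cast opposite votes, so their
disappearance does not change the tally.

\section{Nash stationary points without a potential}\label{sec:main}

Section~\ref{sec:scalar} treats scalar leaders, Section~\ref{sec:cons} treats
consistent conjectures, and Section~\ref{sec:ex} gives the counterexamples. We
use the standard properties of the degree: homotopy invariance, additivity and
excision, the product formula, and reduction \cite[Ch.~1]{Deimling}. The last
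says that $(u,w)\mapsto(u,F(u,w))$ has the same degree as $F(0,\cdot)$ has on
the slice $u=0$.

\subsection{Existence results for scalar leaders}\label{sec:scalar}

In this subsection $X_i=[\alpha_i,\beta_i]$ for every $i$. For
$[B\ J]\in\partial\Phi(x,w)$, put
\begin{equation}\label{eq:delta}
\Delta_i=\det\begin{bmatrix}\partial_{x_i}\varphi_i(x,w)&
\nabla_w\varphi_i(x,w)^\top\\ B_i&J\end{bmatrix}.
\end{equation}

\begin{definition}[Critical points]
A point $(x,w)\in\Gc$ is \emph{critical for leader $i$} if $\Delta_i=0$ for
some element of $\partial\Phi(x,w)$. We write $C_i$ for the set of $x\in X$
such that $(x,w)$ is critical for leader $i$ for some $w\in\Sc(x)$.
\end{definition}

At a critical point, a left null vector $(\mu,\lambda)$ of the matrix in
\eqref{eq:delta}, signed so that $\mu\ge0$, satisfies \eqref{eq:fj}. If
$[B_i\ J]$ has rank $n$, then $\mu\ne0$ and the leader is KKT stationary.

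Let $U_i^\pm\subset\R^{m+n}$ be the set where $\pm\Delta_i>0$ for \emph{every}
element of $\partial\Phi$. These two sets are open and disjoint. Since
$\partial\Phi(x,w)$ is connected, the critical points are exactly the points of
$\Gc\setminus(U_i^+\cup U_i^-)$. In particular, $C_i$ is compact. For
$x\in X\setminus C_i$ define
\[
Y_i^\pm(x)=\{w\in Y:(x,w)\in U_i^\pm\},\qquad
d_i^\pm(x)=\deg\big(\Phi(x,\cdot),Y_i^\pm(x)\big).
\]
All zeros of $\Phi(x,\cdot)$ in $\overline Y$ lie in the disjoint open sets
$Y_i^\pm(x)$. So both degrees are defined, and
\begin{equation}\label{eq:sum}
d_i^+(x)+d_i^-(x)=1 .
\end{equation}
The functions $d_i^\pm$ are locally constant on $X\setminus C_i$. To see this,
choose open sets $V^\pm$ that contain $\Sc(x)\cap Y_i^\pm(x)$ and whose
closures lie in $Y_i^\pm(x)$. For $x'$ near $x$ we have
$\overline{V^\pm}\subset Y_i^\pm(x')$ and $\Sc(x')\subset V^+\cup V^-$, so
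excision and homotopy invariance apply.

If the game is smooth and $J$ is invertible on $\Sc(x)$, then
$\Delta_i=r_i\det J$, and therefore
\[
d_i^+(x)-d_i^-(x)=\sum_{w\in\Sc(x)}\sgn r_i(x,w).
\]
This is the tally described above, and by \eqref{eq:sum} it is never a tie. The
key step is to show that when the majority pushes a leader out of its interval,
the leader has a locally optimal conjecture. This holds however degenerate
$\Sc(x)$ may be.

\begin{lemma}\label{lem:end}
Let $x\in X\setminus C_i$. Suppose that $x_i=\alpha_i$ and $d_i^+(x)>0$, or
that $x_i=\beta_i$ and $d_i^-(x)>0$. Then there is $y_i\in\Sc(x)$ such that
$(x_i,y_i)$ is a strict local minimizer of $\mathrm L_i(x^{-i})$.
\end{lemma}

\begin{IEEEproof}
Reflecting the variable $x_i$ changes the sign of $\Delta_i$ and exchanges the
two cases. So we may assume $x_i=\alpha_i=0$ and $d_i^+(x)>0$. Freeze $x^{-i}$,
drop it from the notation, and write $u\in\R$ for leader $i$'s variable. Let
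\[
U=\{(u,w)\in\R\times Y:(u,x^{-i},w)\in U_i^+\},\qquad
H=(\varphi_i,\Phi):U\to\R^{1+n}.
\]

\emph{Step 1: $H$ is a local homeomorphism of local degree $+1$.}
Fix $\zeta_0\in U$. The matrices in \eqref{eq:delta} at $\zeta_0$ form a
compact convex set on which the determinant is positive. Let $\mathcal A$ be a
convex neighborhood of this set with the same property. By upper semicontinuity
and the mean value theorem \cite[Prop.~2.6.5]{Clarke},
$H(\zeta)-H(\zeta')\in\mathcal A(\zeta-\zeta')$ for $\zeta,\zeta'$ near
$\zeta_0$. So $H$ is injective near $\zeta_0$, and open by invariance of
domain. For $A\in\mathcal A$, the linear homotopy from $H(\zeta)-H(\zeta_0)$ to
$A(\zeta-\zeta_0)$ has no zero near $\zeta_0$ other than $\zeta_0$. Hence the
local degree is $+1$.

\emph{Step 2: reduction to arcs.}
By Step 1, $\Lambda=\{\zeta\in U:\Phi(\zeta)=0\}$ is a topological $1$-manifold
on which $\varphi_i$ is a local coordinate. Each component of $\Lambda$ is
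therefore an open arc along which $\varphi_i$ is strictly monotone. The set
\[
\Lambda_0=\Lambda\cap\{u=0\}=\{0\}\times(\Sc(x)\setminus Y_i^-(x))
\]
is compact. It meets finitely many components, each in a compact set. In each
of these components choose a compact subarc $\gamma$ whose interior contains
that set. Parametrize $\gamma$ by the cost $t=\varphi_i$, writing
$\gamma(t)=(u_\gamma(t),w_\gamma(t))$ for $t_0^\gamma\le t\le t_1^\gamma$. Then
$u_\gamma\ne0$ at both endpoints.

\emph{Step 3: counting crossings.}
The zero set in $U$ of $\Psi(u,w)=(u,\Phi(u,w))$ is $\Lambda_0$. By reduction
and excision, the degree of $\Psi$ on a small neighborhood of $\Lambda_0$ is
$d_i^+(x)$. We compute the contribution of one arc $\gamma$.

A local homeomorphism that is injective on a compact set is injective on a
neighborhood of it. So for small $\delta$, $H$ has a continuous inverse on the
closure of $Q=(t_0^\gamma,t_1^\gamma)\times\{e\in\R^n:|e|<\delta\}$, with
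$H^{-1}(t,0)=\gamma(t)$. We have $\Psi\circ H^{-1}(t,e)=(\tilde u(t,e),e)$,
where $\tilde u(t,0)=u_\gamma(t)$. By Step 1 and the product formula, the
contribution of $\gamma$ is the degree of this map on $Q$. By reduction, that
is the degree of the scalar function $u_\gamma$. Thus
\[
d_i^+(x)=\sum_\gamma\tfrac12\big(\sgn u_\gamma(t_1^\gamma)
-\sgn u_\gamma(t_0^\gamma)\big).
\]
Since $d_i^+(x)>0$, some arc has $u_\gamma(t_0^\gamma)<0<u_\gamma(t_1^\gamma)$.
Let $t^*$ be the smallest zero of $u_\gamma$. Every feasible point of
$\mathrm L_i(x^{-i})$ near $\gamma(t^*)$ is of the form $\gamma(t)$ with
$u_\gamma(t)\ge0$, so that $t\ge t^*$. As $t$ is the cost,
$\gamma(t^*)=(x_i,w_\gamma(t^*))$ is a strict local minimizer.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}[Existence for scalar leaders]\label{thm:main}
Let $m_i=1$ for all $i$. There exist $x\in X$ and $y_1,\dots,y_N\in\Sc(x)$ such
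that, for each $i$, at least one of the following holds:
\begin{itemize}
\item[(a)] $(x,y_i)$ is critical for leader $i$;
\item[(b)] $x_i$ is an endpoint of $X_i$, and $(x_i,y_i)$ is a strict local
minimizer of $\mathrm L_i(x^{-i})$.
\end{itemize}
In particular, $(x,y)$ is a Nash FJ point. Under (R), each leader is KKT
stationary or at a strict local minimizer. If the game is smooth and satisfies
(R), then $(x,y)$ is a Nash B-stationary point.
\end{theorem}

\begin{IEEEproof}
Define $f_i=0$ on $C_i$, and
\[
f_i(x)=\min\{1,\dist(x,C_i)\}\,\sgn\big(d_i^+(x)-d_i^-(x)\big)
\quad\text{on }X\setminus C_i,
\]
with $\dist(x,\emptyset)=\infty$. The sign is nonzero by \eqref{eq:sum} and is
locally constant. So $f_i$ is continuous on $X$ and vanishes exactly on $C_i$.
Brouwer's theorem gives a point $x=\Pi_X(x-f(x))$.

If $f_i(x)=0$, then (a) holds for some $y_i$. If $f_i(x)>0$, then
$x_i=\alpha_i$, and $d_i^+(x)>0$ by \eqref{eq:sum}. Likewise, if $f_i(x)<0$,
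then $x_i=\beta_i$ and $d_i^-(x)>0$. In these two cases Lemma~\ref{lem:end}
gives (b). The remaining claims follow from the properties of critical points
and local minimizers noted earlier.
\end{IEEEproof}

Thus every Cournot game of Section~\ref{sec:cournot}, with arbitrary $C^1$
leader costs, has a profile at which each leader is C-stationary or locally
optimal. One cannot ask for local optimality of all leaders. That fails even
without followers, as $\varphi_1=-\varphi_2=(x_1-x_2)^2$ on $[0,1]^2$ shows.

We next remove (R) for typical games. Let $\Phi$ and the $\varphi_i$ be $C^2$.
Add to each $\varphi_i$, and to each component of $\Phi$, a polynomial in
$(x,w)$ of degree at most $2N$. We say that a property holds for \emph{almost
every nearby game} if it holds for Lebesgue almost every coefficient vector
$\xi$ in a neighborhood of $0$. Condition (A) persists for small $\xi$.

Let $E$ be the vector space of tuples $(e,B,J,a,b)$ with $e\in\R^n$,
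$[B\ J]\in\R^{n\times(m+n)}$, $a_i\in\R^{m_i}$ and $b_i\in\R^n$ for
$i=1,\dots,N$. The \emph{jet} of the game at $(x,w)$ is the element
\[
e=\Phi,\qquad [B\ J]=D\Phi,\qquad a_i=\nabla_{x_i}\varphi_i,\qquad
b_i=\nabla_w\varphi_i .
\]
By Hermite interpolation, the jets at up to $N$ distinct points can be
prescribed freely by choosing $\xi$. We use the following form of parametric
transversality, a consequence of Sard's theorem \cite[Ch.~3]{Hirsch}.
\begin{itemize}
\item[(T)] Let $j_\xi(\sigma)$ take values in a vector space, with $\sigma$ in
a manifold $\Sigma$. Suppose it is $C^1$ in $(\sigma,\xi)$, and affine and
surjective in $\xi$ for each $\sigma$. Then for almost every $\xi$, the map
$j_\xi$ avoids a given semialgebraic set of codimension greater than
$\dim\Sigma$, and is transverse to a given submanifold of codimension
$\dim\Sigma$.
\end{itemize}

\begin{proposition}[Generic existence]\label{prop:gen}
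Let $m_i=1$ for all $i$, let the data be $C^2$, and suppose that $N\le3$ or
$n=1$. Then almost every nearby game has a Nash B-stationary point.
\end{proposition}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to the perturbed game, and let $\Ic$ be the set of
leaders satisfying (a). The other leaders are locally optimal and sit at
endpoints. So $x$ lies in one of finitely many affine subspaces of dimension
$|\Ic|$. Let $w^1,\dots,w^k$ be the distinct conjectures held in $\Ic$, and let
$\Ic_l\subset\Ic$ be the set of leaders holding $w^l$. There are finitely many
such patterns. For each of them, $(x,w^1,\dots,w^k)$ ranges over a manifold of
dimension $\sum_l(n+|\Ic_l|)$.

The jet at $(x,w^l)$ satisfies $e=0$ and $\Delta_i=0$ for $i\in\Ic_l$. We split
this subset of $E$ according to the rank of $J$.
\begin{itemize}
\item If $J$ is invertible, the equation $\Delta_i=0$ determines $a_i$. The
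codimension is $n+|\Ic_l|$.
\item If $\rank J=n-1$, then $\Delta_i=-b_i^\top\adj(J)B_i$ is a nonzero
polynomial in the variables $(b_i,B_i)$, which are separate for different $i$.
The codimension is at least $n+1+|\Ic_l|$.
\item The case $\rank J\le n-2$ does not occur if $n=1$. Otherwise its
codimension is at least $n+4$, which exceeds $n+|\Ic_l|$ when $N\le3$.
\end{itemize}
So the $k$-tuples of such jets in which some $J$ is singular have codimension
greater than $\sum_l(n+|\Ic_l|)$. By (T), they do not occur for almost every
$\xi$. Every leader in $\Ic$ is then KKT stationary, and hence B-stationary.
\end{IEEEproof}

\begin{remark}
The proof of Theorem~\ref{thm:main} does not use that the leaders share one map
$\Phi$. Each may have its own model of the followers, satisfying (A). If these
models are perturbed independently, the count above applies to each leader
separately. Proposition~\ref{prop:gen} then holds for all $N$ and $n$.
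\end{remark}

\subsection{Stationary points with consistent conjectures}\label{sec:cons}

We now allow arbitrary dimensions $m_i$. In exchange we impose a condition on
the followers, but only over the boundary of $X$.
\begin{itemize}
\item[(S)] If $(x,w)\in\Gc$, $x\in\partial X$ and
$[B\ J]\in\partial\Phi(x,w)$, then $J$ has no eigenvalue in $(-\infty,0]$.
\end{itemize}
In a smooth game, (S) holds if these equilibria are linearly stable under
$\dot w=-\Phi(x,w)$. For the natural map of a box, \eqref{eq:box} shows that it
holds if $D_wG$ is a P-matrix at these equilibria. It also holds for any
single-valued Lipschitz response $s$, on taking $\Phi=w-s(x)$, so it includes
the setting of \cite{Outrata}. In the interior of $X$ the followers may
bifurcate freely. An example is $\Phi=w^3+(2|x|^2-1)w-\mathbf 1^\top x$ on
$[-1,1]^m$.

Call a consistent profile of a smooth game \emph{regular} if $J$ is invertible
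at its common conjecture.

\begin{theorem}[Consistent stationary points]\label{thm:odd}
Suppose (S) holds.
\begin{itemize}
\item[(i)] There is a consistent Nash FJ point. Under (R) it can be chosen so
that every leader is KKT stationary.
\item[(ii)] If the data are $C^2$ and the $X_i$ are polytopes, then almost
every nearby game has a finite, odd number of regular consistent Nash
B-stationary points. Here (R) is not required.
\end{itemize}
\end{theorem}

Part (ii) is a hierarchical counterpart of the oddness theorem for finite games
\cite{Wilson,Harsanyi}. Counting FJ points would not prove it. A point with
$\rank J\le n-2$ is critical for all scalar leaders whatever their objectives,
and with four or more leaders such points survive perturbation. We count
intersections with a smaller algebraic set instead.

Let $k=m+n$, and let $E^\circ\subset E$ be the set where $\det J\ne0$.
Following \eqref{eq:marg}, define the submersion
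\[
\rho:E^\circ\to\R^k,\qquad
\rho=\big((a_i-B_i^\top J^{-\top}b_i)_{i=1}^N,\ e\big).
\]
Put $Z^\circ=\rho^{-1}(0)$, and let $Z$ be its Zariski closure in $E$. The set
$Z^\circ$ is the graph of a rational map of $(B,J,b)$. Hence $Z$ is irreducible
of codimension $k$, and $Z\cap E^\circ=Z^\circ$. The proper algebraic subset
$Z\setminus Z^\circ$ has codimension greater than $k$ \cite[\S2.8]{BCR}.
Polynomial identities pass from $Z^\circ$ to $Z$, so
\begin{equation}\label{eq:rank}
e=0\quad\text{and}\quad
\rank\begin{bmatrix}a_i^\top&b_i^\top\\B_i&J\end{bmatrix}\le n
\ \text{ for all } i,\qquad\text{on }Z.
\end{equation}

\begin{lemma}\label{lem:ind}
Let $O\subset\R^k$ be open. To each continuous $j:O\to E$ with $j^{-1}(Z)$
compact one can assign $\ind(j)\in\mathbb Z_2$ such that:
\begin{itemize}
\item[1)] $\ind(j)=0$ if $j^{-1}(Z)$ is empty;
\item[2)] $\ind(j_t)$ is constant along any homotopy for which all the sets
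$j_t^{-1}(Z)$ lie in one compact subset of $O$;
\item[3)] if $j^{-1}(Z)=j^{-1}(Z^\circ)$, then $\ind(j)$ is the degree mod $2$
of $\rho\circ j$ on a small neighborhood of $j^{-1}(Z)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
All coefficients are in $\mathbb Z_2$. We use the theorem of Borel and
Haefliger \cite{BH}, \cite[Ch.~11]{BCR}: a real algebraic set of dimension $d$
has a $d$-dimensional Borel--Moore homology class that restricts to the
fundamental class of its $d$-dimensional nonsingular locus. By Poincar\'e
duality in $E$, the class of $Z$ corresponds to some
$\theta\in H^k(E,E\setminus Z)$. The restriction of $\theta$ to
$(E^\circ,E^\circ\setminus Z^\circ)$ is the Thom class of $Z^\circ$, that is,
the pullback under $\rho$ of the generator of $H^k(\R^k,\R^k\setminus0)$.

Choose a compact $C\subset O$ containing $j^{-1}(Z)$. Let $\ind(j)$ be the
value of $j^*\theta$ on the fundamental class in $H_k(O,O\setminus C)$. This is
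independent of $C$, and taking $C=\emptyset$ gives 1). Property 2) is homotopy
invariance for maps of pairs. Property 3) follows from excision and the
description of $\theta$ on $E^\circ$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:odd}]
(i) Suppose first that the game is smooth. Let $O=\R^m\times Y$. For
$(z,w)\in O$ write $x=\Pi_X(z)$, so that $z_i-x_i\in N_{X_i}(x_i)$, as in the
normal map of a variational inequality \cite{FP}. For $0\le t\le1$, define
$j_t(z,w)\in E$ by
\[
e=\Phi,\quad B=tD_x\Phi,\quad J=tD_w\Phi+(1-t)I,\quad
a_i=z_i+t(\nabla_{x_i}\varphi_i-x_i),\quad b_i=t\nabla_w\varphi_i,
\]
with all functions evaluated at $(x,w)$.

Let $j_t(z,w)\in Z$. Then $(x,w)\in\Gc$, so $w$ lies in a fixed compact subset
of $Y$. If $z\notin X$, then $x\in\partial X$. By (S) and compactness, $J$ is
then invertible, with an inverse bounded uniformly in $(z,w,t)$. Hence
$a_i=B_i^\top J^{-\top}b_i$ is uniformly bounded, and so is $z$. Thus property
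2) of Lemma~\ref{lem:ind} applies.

At $t=0$ we have $J=I$ and $\rho\circ j_0(z,w)=(z,\Phi(\Pi_X(z),w))$. This map
has degree $1$ by reduction and (A). Therefore
\begin{equation}\label{eq:one}
\ind(j_1)=\ind(j_0)=1,
\end{equation}
and $j_1(z,w)\in Z$ for some $(z,w)$. If $J$ is invertible there, then
\eqref{eq:fj} holds for each $i$ with $\mu=1$ and $\lambda=-J^{-\top}b_i$.
Otherwise (S) forces $x$ to be interior. Then $z=x$ and
$a_i=\nabla_{x_i}\varphi_i$, and \eqref{eq:rank} supplies FJ multipliers for
each leader. Under (R) these have $\mu\ne0$.

Now let $\Phi$ be only locally Lipschitz. In $j_t$, keep $e=\Phi$ but replace
$D\Phi$ by the Jacobian $M^\varepsilon$ of a mollification of $\Phi$ with
radius $\varepsilon$. The matrices $M^\varepsilon$ are continuous and locally
uniformly bounded. They are averages of nearby Jacobians of $\Phi$, so as
$(x',w',\varepsilon)\to(x,w,0)$, all cluster points of $M^\varepsilon(x',w')$
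lie in $\partial\Phi(x,w)$. The eigenvalue condition in (S) is open. By
compactness it therefore holds for $M^\varepsilon$ when $\varepsilon$ is small,
and the argument above gives points $(z^\varepsilon,w^\varepsilon)$ mapped into
$Z$.

Along a subsequence, $x^\varepsilon=\Pi_X(z^\varepsilon)$, $w^\varepsilon$ and
$M^\varepsilon(x^\varepsilon,w^\varepsilon)$ converge to some $x$, $w$ and
$[B\ J]\in\partial\Phi(x,w)$. If $x$ is interior, then eventually
$z^\varepsilon=x^\varepsilon$. If not, $J$ is invertible, and the equation
$\rho=0$ shows that $z^\varepsilon$ converges. In either case the limiting
tuple lies in the closed set $Z$, and we conclude as before.

(ii) Conditions (A) and (S) persist under small perturbations, so
\eqref{eq:one} holds for every nearby game. Since $X$ is a polytope, $\R^m$ is
a finite disjoint union of relatively open polyhedra $P$ on each of which
$\Pi_X$ is affine. Apply (T) to $j_1$ on each $P\times Y$. For almost every
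$\xi$, the map $j_1$ avoids $Z\setminus Z^\circ$, avoids $Z^\circ$ when
$\dim P<m$, and is transverse to $Z^\circ$ when $\dim P=m$. The compact set
$j_1^{-1}(Z)$ then consists of nondegenerate zeros of $\rho\circ j_1$, so it is
finite. By \eqref{eq:one} and property 3), its cardinality is odd.

Finally, $\rho\circ j_1(z,w)=0$ means that $(x,w)\in\Gc$ and $z=x-r(x,w)$, with
$r$ as in \eqref{eq:marg}. Moreover, $x=\Pi_X(x-r)$ holds exactly when
$-r_i\in N_{X_i}(x_i)$ for all $i$. So $(z,w)\mapsto(x,w)$ is a bijection from
$j_1^{-1}(Z)$ onto the regular consistent Nash B-stationary points.
\end{IEEEproof}

\subsection{Counterexamples in the spirit of Pang and Fukushima}\label{sec:ex}

In the example of Pang and Fukushima \cite{PF}, we have $X=[0,1]^2$,
$w=\max\{0,1-x_1-x_2\}$, $\varphi_1=\frac12x_1+w$ and
$\varphi_2=-\frac12x_2-w$. Leader 1 is B-stationary only on the kink
$x_1+x_2=1$. There, every nonzero feasible direction is a descent direction for
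leader 2. So smoothness cannot be omitted from the last assertion of
Theorem~\ref{thm:main}. That game does have KKT stationary profiles, by
Theorem~\ref{thm:odd}. The next two examples have no kink, and their behavior
is due to multiple follower equilibria.

Both examples use the equation of the cusp catastrophe,
\begin{equation}\label{eq:cusp}
\Phi=w^3-uw-v-x_2,\qquad u\in[0,3],\quad v\in[0,6],\quad x_2\in[-3,3],\quad
Y=(-4,4).
\end{equation}
It arises from two followers with strictly convex problems on $[-4,4]$. The
first chooses $w$ to minimize $(w-w')^2$. The second chooses $w'$ to minimize
$\frac14(w')^4-w'(uw+v+x_2)$. Their bounds are inactive at equilibrium, and
eliminating $w'=w$ gives \eqref{eq:cusp}. Leader 1 will control $v$ and leader
2 will control $x_2$, so (A) and (R) hold.

We need two observations. First, $\partial_w\Phi=3w^2-u\le0$ implies
$|w^3-uw|\le2$. Consequently,
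\begin{equation}\label{eq:unique}
|v+x_2|>2\ \Longrightarrow\ \text{the root $w$ is unique, has the sign of
$v+x_2$, and satisfies }\partial_w\Phi>0.
\end{equation}
Second, suppose that a leader's objective does not involve its own action
directly, and that $\kappa=\partial_w\varphi_i\ne0$ at its conjecture. Then
\eqref{eq:fj} gives $\mu\kappa+\lambda\,\partial_w\Phi=0$, so $\lambda\ne0$. It
also says that $\lambda$ is normal to the interval of the leader's variable $v$
or $x_2$. So FJ stationarity requires that this variable be
\begin{equation}\label{eq:ends}
\text{at its lower end, with }\lambda<0\text{ and }\kappa\,\partial_w\Phi\ge0,
\quad\text{or at its upper end, with }\lambda>0\text{ and }
\kappa\,\partial_w\Phi\le0 .
\end{equation}

\begin{example}[The leaders must disagree]\label{ex:dis}
Fix $u=3$, and let $x_1=v$, $\varphi_1=w$ and $\varphi_2=\frac12w^2$. Consider
a Nash FJ point.

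For leader 1 we have $\kappa=1$. If $v=6$, then $v+x_2\ge3$, and
\eqref{eq:unique} contradicts \eqref{eq:ends}. So $v=0$ and $|y_1|\ge1$.

For leader 2 we have $\kappa=y_2$. If $y_2\ne0$, then $x_2=\pm3$ by
\eqref{eq:ends}. But then $\kappa\,\partial_w\Phi$ has the sign of $x_2$ by
\eqref{eq:unique}, which contradicts \eqref{eq:ends}. So $y_2=0$, and hence
$x_2=0$. The only Nash FJ points are therefore
\[
x=(0,0),\qquad y_1=\pm\sqrt3,\qquad y_2=0 .
\]
Both are local Nash equilibria, and the one with $y_1=-\sqrt3$ is a global
equilibrium. Neither is consistent.
\end{example}

\begin{example}[No stationary point]\label{ex:none}
Now let leader 1 choose $x_1=(u,v)\in[0,3]\times[0,6]$, and let $\varphi_1=w$
and $\varphi_2=(1-u)w$. Suppose there is a Nash FJ point.

As before, leader 1 has $v=0$, $\lambda<0$ and $3y_1^2\ge u$. Its condition in
the variable $u$ reads $\lambda y_1\in N_{[0,3]}(u)$. Thus $u=3$ if $y_1<0$,
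and $u=0$ if $y_1>0$. If $y_1=0$, then $u=0$ because $3y_1^2\ge u$.

For leader 2, the number $\kappa=1-u$ therefore equals $1$ if $y_1\ge0$ and
$-2$ if $y_1<0$. It is nonzero, so $x_2=\pm3$. By \eqref{eq:unique}, $y_1=y_2$
has the sign of $x_2$, and $\partial_w\Phi>0$. So $\kappa\,\partial_w\Phi$ has
the sign of $x_2$, which contradicts \eqref{eq:ends}. This game has no Nash FJ
point.
\end{example}

In Example~\ref{ex:dis}, leader 1 plays the same endpoint on both stable
branches of the follower equilibrium. A switch of its conjecture is therefore
invisible to its rival. In Example~\ref{ex:none}, the second variable jumps
with the conjecture, and the rival reacts to the jump.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $N\ge2$ and let $m_1,\dots,m_N\ge1$ be given.
\begin{itemize}
\item[(i)] There is a polynomial game on boxes, satisfying (A) and (R), in
which $y_1\ne y_2$ at every Nash FJ point.
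\item[(ii)] If some $m_i\ge2$, there is such a game with no Nash FJ point.
\end{itemize}
Both properties persist under $C^1$-small perturbations of $\Phi$ and the
$\varphi_i$.
\end{theorem}

\begin{IEEEproof}
Start from Example~\ref{ex:dis} or, after relabeling the leaders, from
Example~\ref{ex:none}. Supply the missing coordinates as variables in $[0,1]$
that appear nowhere, and give the leaders $i\ge3$ zero objectives. The
conditions for leaders 1 and 2 are unchanged.

Suppose a sequence of games converges in $C^1$ on $X\times\overline Y$. Then
its Nash FJ points accumulate only at Nash FJ points of the limit, as one sees
by normalizing $|(\mu,\lambda)|=1$ in \eqref{eq:fj}. By compactness, both
properties are therefore open. Finally, add to $\Phi$ a small nonzero multiple
of one coordinate of each leader $i\ge3$. This gives (R) for these leaders
too.
\end{IEEEproof}

A single leader always has a global minimizer, since $\Gc$ is nonempty and
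compact. Theorems~\ref{thm:main} and~\ref{thm:sharp} thus give a complete
classification.

\begin{corollary}
Fix $(m_1,\dots,m_N)$. Every smooth game of these dimensions satisfying (A) and
(R) has a Nash B-stationary point if and only if $N=1$ or $m_1=\dots=m_N=1$.
\end{corollary}

\section{Conclusions}\label{sec:conc}

A quasi-potential gives both the existence of a stationary point and agreement
among the leaders. Without it, the two properties separate. Scalar leaders
retain existence but can lose agreement, and a single leader with two variables
can destroy existence as well. Both properties are recovered, in every
dimension, when the followers are stable over the boundary of the leaders'
strategy set. One case remains open. We do not know whether
Proposition~\ref{prop:gen} holds for four or more scalar leaders who share one
follower model with $n\ge2$, when neither (R) nor (S) is assumed.

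\end{document}
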